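# The Moore Bound Gives the Exact Trade-off between Batches and Trials in Bayesian Optimization for Distributionally Robust Chance-constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust chance-constrained (DRCC) problem asks for the best design among those that are safe with a prescribed probability under every candidate distribution of the environment. The Bayesian optimization method of Inatsu et al. (2022) chooses environments from posterior variances, which do not depend on the responses. We ask how much is gained from each opportunity to look at the responses. We answer this exactly, in the worst case over Gaussian process priors and ambiguity sets, as the number $N$ of environments grows. Suppose that $r$ batches of $(\log N)^a$ trials are allowed, where $k<a<k+1$ for an integer $k\ge1$. The optimal mean squared error for the robust quantile that decides feasibility tends to $1/M$, where
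$$M=1+(k+1)(1+k+\dots+k^{r-1})$$
is the Moore bound of graph theory. The optimal probability of misjudging feasibility at threshold tolerance $\xi$ tends to the standard normal tail at $\xi\sqrt M/2$. Wasserstein balls attain both limits.

## 1. Introduction

We study two expensive black-box functions $f(x,w)$ and $g(x,w)$ of a design $x\in\mathcal X$ and an environment $w\in\Omega$. For a family $\mathcal A$ of distributions on $\Omega$, put
$$F(x)=\inf_{p\in\mathcal A}\sum_w f(x,w)p(w),\qquad G(x;h)=\inf_{p\in\mathcal A}\sum_w \mathbf 1[g(x,w)>h]\,p(w).$$
The DRCC problem is to maximize $F(x)$ subject to $G(x;h)>\alpha$.

Inatsu et al. (2022) treat this problem by Bayesian optimization (BO) with Gaussian process (GP) priors. In their simulator setting, the next environment maximizes a sum of posterior variances. In their uncontrollable setting, it is drawn at random. For a single design, both settings therefore evaluate a list of environments that could have been written down before the first trial.

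This suggests a question. *How long must such a list be, and how much shorter can it become if we may revise it once, twice, or $r-1$ times?*

The answer depends on a single integer, the number of vertices in a ball of radius $r$ in the $(k+1)$-regular tree. For example, suppose that prior variances are at most one, and that feasibility must be decided with threshold tolerance $1/2$ and error probability $0.05$. In the worst case, one batch needs $(\log|\Omega|)^{42+o(1)}$ trials. With two, three and four batches, the optimal exponents are $6$, $3$ and $2$. Exponent $1$ first becomes possible with $22$ batches.

### 1.1. Related Work

The termination bounds of Inatsu et al. (2022) are expressed through the maximum information gain. So are the guarantees for robust expectations (Kirschner et al., 2020), value-at-risk (Nguyen et al., 2021), general robustness measures (Inatsu, 2025), and BO with few batches (Li and Scarlett, 2022). For an unrestricted kernel, the information gain can grow linearly during the first $|\Omega|$ trials. These bounds then give no guarantee at the budgets considered here.

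The closest structural result is due to Austin (2016), building on Friedgut (1998). It shows that a sup-norm Lipschitz function of independent Gaussian coordinates is close to a function of boundedly many of them. Austin also asks about non-product measures. Our case $r=1$ gives the sharp substitute for arbitrary Gaussian covariances. De et al. (2024) and Nadimpalli (2026) sparsify Gaussian suprema, but measure error relative to the expected supremum, which can grow with $|\Omega|$.

Our proofs borrow several ideas.

- Greedy reduction of integrated variance is classical (Sacks et al., 1989). Gradient second moments are used for dimension reduction by De et al. (2021), among others. Controlling a Hessian by the Gaussian width of the gradients follows Eldan (2018).
- Lemma A.1 uses the fourth-moment case of the noncommutative Khintchine inequality (see Lust-Piquard and Pisier, 1991) and an analogue of weak monotonicity of quantum entropy (Lieb and Ruskai, 1973). The count in Lemma A.2 was suggested by the trees of Gomory and Hu (1961).
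- The decomposition of Gaussian polynomials into asymptotically normal pieces follows De and Servedio (2014) and Herry et al. (2024). We prove the version that we need.
- Revealing a hard instance one level per round is familiar from pointer chasing and from matrix query lower bounds (Simchowitz et al., 2018).

### 1.2. Contribution

- We give a batch method that learns all Hermite components of degree below $M$ of any sup-norm Lipschitz target, for every kernel.
- We construct DRCC instances with Wasserstein ambiguity sets on which every method with the same number of batches and the same non-integer exponent leaves a Gaussian residual of variance $1/M$.
- We obtain the exact limiting errors for estimating the robust quantile and for deciding feasibility. For the full problem, we show that $M$ of order $\xi^{-2}\log(|\mathcal X|/\delta)$ is necessary and sufficient for error probability $\delta$.

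## 2. Preliminary

Fix $\alpha\in(0,1)$ and a noise variance $\sigma^2>0$. An *instance* consists of finite sets $\mathcal X,\Omega$, a nonempty family $\mathcal A$, a threshold $h$, and independent centered GP priors for $f$ and $g$ with variances at most one. The instance is known to the learner. A trial at $(x,w)$ returns both function values with independent $\mathcal N(0,\sigma^2)$ noise.

An *$(r,m)$-procedure* performs $r$ batches of at most $m$ trials each. The inputs of a batch may depend on earlier batches and on internal randomness. All probabilities include the prior.

We assume $|\Omega|\le N$ and write $\Lambda=1+\log N$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For an integer $k\ge1$, define
$$M_0=1,\qquad M_r=kM_{r-1}+2. \tag{2.1}$$
Then $M_r=1+(k+1)\sum_{j<r}k^j$, the Moore bound for degree $k+1$ and diameter $r$.

The *robust quantile* is $Q(x)=\min\{t:G(x;t)\le\alpha\}$. Since $G(x;\cdot)$ is a nonincreasing, right-continuous step function,
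$$G(x;t)>\alpha\iff Q(x)>t .$$

For functions on $\mathbb R^\Omega$, Lipschitz constants always refer to the sup norm. Both $F(x)$ and $Q(x)$ are $1$-Lipschitz functions of $f(x,\cdot)$ and $g(x,\cdot)$ respectively, because they are monotone and commute with adding constants.

### 2.1. Gaussian Process

Write a Gaussian vector with variances at most one as $X_w=\mu_w+\langle v_w,Z\rangle$, where $Z$ is standard Gaussian and $|v_w|\le1$. Let $U=\varphi(X)$ with $\varphi$ $1$-Lipschitz. Its gradient in $Z$ lies almost surely in the absolutely convex hull of the $v_w$. We may therefore choose measurable coefficients with
$$\nabla U=\sum_w a_w(Z)v_w,\qquad \sum_w|a_w(Z)|\le1. \tag{2.2}$$

We use standard facts about Wiener chaos (Nourdin and Peccati, 2012). Let $J_d$ be the projection onto Hermite degree $d$. Then $J_dU=I_d(\tau)$ for a symmetric tensor $\tau$. Here $I_d(\tau)$ has leading term $\tau(Z,\dots,Z)$ and squared $L^2$ norm $d!|\tau|^2$, where $|\cdot|$ is the Euclidean norm. Moreover,
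$$\sum_{d\ge1}d\,\|J_dU\|_2^2=\mathbb E|\nabla U|^2\le1. \tag{2.3}$$
By hypercontractivity, a polynomial $P$ of degree at most $d$ satisfies $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$.

## 3. Proposed Method

We describe how to estimate one target $U=\varphi(X)$. Several targets, such as all $F(x)$ and $Q(x)$, are handled by dividing each batch among them.

### 3.1. Acquisition Function

The *influence weight* of $w$ is $\pi(w)=\mathbb E|a_w(Z)|$, so $\sum_w\pi(w)\le1$. For an $L$-Lipschitz target we use the weights of $\varphi/L$. Let $\Sigma_t$ be the posterior covariance after $t$ trials of the current batch. It does not depend on their responses.

**Definition 3.1.** Within a batch, select
$$w_{t+1}\in\operatorname*{argmax}_{w\in\Omega}\ \frac{\sum_{w'}\pi(w')\Sigma_t(w,w')^2}{\Sigma_t(w,w)+\sigma^2}.$$

### 3.2. Update of the Target

Between batches we replace the target by a Lipschitz approximation of its low-degree part. If the current law of $X$ is $\mathcal N(\mu,\Sigma)$, define
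$$\mathsf T\varphi(u)=\mathbb E\,\varphi\Big(\tfrac{u+\mu}2+\tfrac{\sqrt3}2X'\Big),\qquad X'\sim\mathcal N(0,\Sigma).$$
This operator does not increase Lipschitz constants, and it multiplies the component of degree $d$ by $2^{-d}$.

Let $D$ be a finite set of degrees and let $\varepsilon>0$. By the Weierstrass theorem there is a polynomial $\chi$ with $|\chi(2^{-d})-\mathbf 1[d\in D]|\le\varepsilon$ for all $d$, and with zero error at $d=0$. By (2.3),
$$\Big\|(\chi(\mathsf T)\varphi)(X)-\sum_{d\in D}J_dU\Big\|_2\le\varepsilon,\qquad \operatorname{Lip}(\chi(\mathsf T)\varphi)\le C(D,\varepsilon). \tag{3.1}$$
We call $\chi$ a *filter* for $D$.

**Algorithm 1.** The inputs are $\varphi_r=\varphi$, a batch size $m$, and filters $\chi_j$ for $\{d<M_j\}$. For $j=r,\dots,1$:

1. Under the current posterior, compute the influence weights of $\varphi_j$ and set $\varphi_{j-1}=\chi_j(\mathsf T)\varphi_j$.
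2. Select $m$ environments by Definition 3.1.
3. Observe the batch and update the posterior.

Return the posterior mean $\hat U$ of $\varphi_0(X)$.

## 4. Theoretical Analysis

**Definition 4.1.** The answer "no solution" is *$\xi$-accurate* if $Q(x)\le h$ for all $x$. A design $\hat x$ is *$\xi$-accurate* if $G(\hat x;h-\xi)>\alpha$ and $F(\hat x)>F(x)-\xi$ for every feasible $x$.

This keeps the level $\alpha$ exact and relaxes the threshold, as does the overestimation parameter of Inatsu et al. (2022). Their final guarantee instead keeps $h$ and relaxes $\alpha$. That requirement can force order $N$ trials. Take independent standard coordinates, let $\mathcal A$ contain all distributions, and let $h$ be the median of their minimum. After $o(N)$ trials, $G=0$ and $G=1$ remain almost equally likely.

Fix integers $k,r\ge1$ and write $M=M_r$. The first theorem describes what $r$ batches can learn.

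**Theorem 4.1.** For every $\varepsilon>0$ there are filters and a constant $C=C(k,r,\varepsilon,\sigma)$ with the following property. Let $X$ be any Gaussian vector with at most $N$ coordinates and variances at most one, and let $\varphi$ be $1$-Lipschitz. If $m\ge C\Lambda^k$, then Algorithm 1 satisfies
$$\|\hat U-J_{<M}U\|_2\le\varepsilon,\qquad\text{and hence}\qquad\|\hat U-U\|_2\le M^{-1/2}+\varepsilon .$$

The reason is a counting property. A component of degree $d$ is a tensor with $d$ slots. The effective dimensions of these slots behave like $\Lambda^{e_1},\dots,\Lambda^{e_d}$ with $\sum_i e_i\le2(d-1)$, as for the vertex degrees of a tree. One batch observes every slot with $e_i\le k$. Thus $b\ge1$ slots can survive only if $d\ge kb+2$, which is the recursion (2.1).

An actual tree attains this count.

**Theorem 4.2.** Fix $K\ge1$. For all large $N$ there are a number $c_N$ and an instance with $|\mathcal X|=K$, $|\Omega|\le N$ and $\mathcal A$ a $1$-Wasserstein ball, with the following property. For every sequence of $(r,m)$-procedures with $m=o((\log N/\log\log N)^{k+1})$,
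$$Q(x)=c_N+M^{-1/2}\zeta_x+o_{\mathbb P}(1)\qquad(x\in\mathcal X).$$
The $\zeta_x$ are independent standard normal variables on an extended probability space. They are independent of the procedure's observations and internal randomness. This holds even without observation noise.

Let $V_N$ be the supremum, over instances with one design and $|\Omega|\le N$, of the smallest mean squared error for $Q$ among $(r,m)$-procedures. Similarly, let $E_{N,K}$ be the supremum, over instances with $K$ designs, of the smallest probability that the answer is not $\xi$-accurate.

**Theorem 4.3.** Fix $\xi>0$, $K\ge1$ and $k<a<k+1$, and let $m=\lceil(\log N)^a\rceil$. Then
$$\lim_{N\to\infty}V_N=\frac1M,\qquad \lim_{N\to\infty}E_{N,1}=\bar\Phi\Big(\frac{\xi\sqrt M}2\Big). \tag{4.1}$$
Moreover,
$$\min\Big\{\tfrac12,\,1-\Phi(\xi\sqrt M)^K\Big\}\le\liminf_N E_{N,K}\le\limsup_N E_{N,K}\le4K\,\bar\Phi\Big(\frac{\xi\sqrt M}2\Big). \tag{4.2}$$

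For $\xi=1/2$ and error probability $0.05$, (4.1) requires $M\ge44$. This gives the example in the introduction.

More generally, let $\delta\le1/4$ and $H=\xi^{-2}\log(K/\delta)$. By (4.2), the value of $M$ needed for limiting error $\delta$ is $H$ up to absolute constant factors. Table 1 lists the consequences for large $H$.

**Table 1.** Necessary and sufficient resources with batches of size $(\log N)^a$.

| Restriction | Size of $M$ | Requirement |
|---|---|---|
| One batch | $k+2$ | exponent $\Theta(H)$ |
| $r$ batches | between $k^r$ and $(k+2)^r$ | exponent $\Theta(H^{1/r})$ |
| $1<a<2$ | $2r+1$ | $\Theta(H)$ batches |
| $k<a<k+1$, $k\ge2$ | between $k^r$ and $3k^r$ | $\log_kH+O(1)$ batches |

## 5. Conclusion

We determined the worst-case value of each round of feedback when environments are selected in a DRCC problem. Rules that ignore the responses can lose an arbitrarily large power of $\log|\Omega|$, and the Moore bound describes how further batches recover it.

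The results concern numbers of trials as $|\Omega|\to\infty$. The constants come from compactness arguments, and we make no claim about computation time or performance at moderate sizes. The hard instances use a specially constructed kernel, metric and threshold. We have not determined the sharp limits for the objective $F$ alone, or for $L_1$ balls.

# Appendix

## A. Proofs

In A.1 and in the upper bounds of A.3, we consider sequences of problems and suppress their index. Limits in that index are taken along a fixed nonprincipal ultrafilter. Recall that bounded sequences in Hilbert spaces, modulo those whose norm has limit zero, again form a Hilbert space.

### A.1. Proof of Theorem 4.1

**Effective dimensions.** Let $\mathbb T$ be the Hilbert space formed from sequences of random tensors with $d$ finite-dimensional slots, with squared norm $\lim\mathbb E|\tau|^2$.

For a set $B$ of slots, let $\tau_B$ be the matrix whose rows are indexed by $B$ and whose columns are indexed by the other slots. Put $\rho_B(\tau)=\tau_B\tau_B^\top$. Applying an orthogonal projection to slots outside $B$ decreases $\rho_B$ in the semidefinite order.

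For an integer $e\ge1$, let $\mathcal R_B^e\subset\mathbb T$ be the closure of the subspace of sequences with $\operatorname{rank}\tau_B\le C\Lambda^e$ for some constant $C$. Let $P_B^e=P_{B^c}^e$ be the orthogonal projection onto it. We record three facts.

**(a)** Let $\tau^{(C)}$ retain the $\lfloor C\Lambda^e\rfloor$ largest singular values of $\tau_B$. This truncation can be realized by an orthogonal projection on $B$, or by one on $B^c$. The truncations have orthogonal increments in $C$, so they converge in $\mathbb T$. By the Eckart–Young theorem their limit is $P_B^e\tau$. The squared error is $\|P_B^e\tau\|^2-\|\tau^{(C)}\|^2$, which does not depend on the representative of $\tau$.

**(b)** An operator on one slot cannot increase the rank of any $\tau_B$. By (a), $P_i^e$ preserves every $\mathcal R_B^{e'}$, and hence commutes with $P_B^{e'}$.

**(c)** Suppose $P_B^e\tau=0$, and fix a representative $\tau^0$. For any $C'$, deleting the top $\lfloor C'\Lambda^e\rfloor$ singular values gives another representative with
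$$\|\rho_B\|_{\rm op}\le |\tau^0|^2/(C'\Lambda^e).$$
This can be arranged simultaneously for two disjoint such sets, by making the deletions successively.

Write $\tau[l]$ for the contraction of slot $l$ with a fresh standard Gaussian vector. This is an isometry into the corresponding space with $d-1$ slots.

**Lemma A.1.** Let $d\ge3$ and let $i,j,l$ be distinct slots.

1. If $P_i^e\tau=0$, then $P_i^e(\tau[l])=(P_{il}^e\tau)[l]$.
2. If $P_i^e\tau=P_j^{e'}\tau=0$, then $P_i^eP_j^{e'}(\tau[l])=0$.
3. If $P_l^1\tau=\tau$ and $P_i^{e+1}\tau=0$, then $P_i^e(\tau[l])=0$.

*Proof.* Let $B$ be the complement of $\{i,l\}$.

(1) Contraction maps $\mathcal R_{il}^e$ into $\mathcal R_i^e$. By (b), it remains to show that $P_i^e(\tau[l])=0$ whenever $P_i^e\tau=P_B^e\tau=0$.

Choose the representative in (c) for $\{i\}$ and $B$. Conditionally on $\tau$, its contraction is a Gaussian matrix $Y=\sum_s z_sY_s$ with $\sum_sY_sY_s^\top=\rho_i$ and $\sum_sY_s^\top Y_s=\rho_B$. Wick's formula gives
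$$\mathbb E_z\operatorname{tr}(YY^\top)^2=\operatorname{tr}\rho_i^2+\operatorname{tr}\rho_B^2+\sum_{s,t}\operatorname{tr}(Y_sY_t^\top Y_sY_t^\top)\le\frac{3|\tau^0|^4}{C'\Lambda^e},$$
because the last sum is at most $\sum_{s,t}|Y_sY_t^\top|^2=\operatorname{tr}\rho_B^2$. By Cauchy–Schwarz, the top $\lfloor C\Lambda^e\rfloor$ squared singular values of $Y$ have conditional expected sum at most $\sqrt{3C/C'}\,|\tau^0|^2$. Let $C'\to\infty$ and apply (a).

(2) By (b), part (1) and the isometry,
$$\|P_i^eP_j^{e'}(\tau[l])\|^2=\langle P_{il}^e\tau,P_{jl}^{e'}\tau\rangle .$$
Choose the representative in (c) for $\{i\}$ and $\{j\}$. Let $\tau'$ and $\tau''$ be its truncations across $\{i,l\}$ and $\{j,l\}$, of ranks $R\le C\Lambda^e$ and $R'\le C\Lambda^{e'}$. Let $D$ be the set of remaining slots, possibly empty. Write
$$\tau'=\sum_{s\le R}x_s\otimes y_s,\qquad \tau''=\sum_{t\le R'}x'_t\otimes y'_t .$$
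Here $x_s,y_s,x'_t,y'_t$ are matrices indexed by $(i,l),(j,D),(j,l),(i,D)$ respectively, and each of the families $(y_s)$ and $(y'_t)$ is orthonormal. We have $\sum_s x_sx_s^\top\preceq\rho_i(\tau)$ and $\sum_t x'_tx_t'^\top\preceq\rho_j(\tau)$. Cauchy–Schwarz now gives
$$|\langle\tau',\tau''\rangle|=\Big|\sum_{s,t}\langle x_s^\top y'_t,\ x_t'^\top y_s\rangle\Big|\le\sqrt{R'\|\rho_i\|_{\rm op}}\sqrt{R\|\rho_j\|_{\rm op}}\le\frac C{C'}|\tau^0|^2 .$$
Take expectations. Let $C'\to\infty$ and then $C\to\infty$, using (a).

(3) By (a), $P_{il}^e\tau=P_B^eP_l^1\tau$ is a limit of tensors supported on $O(\Lambda)$ dimensions in slot $l$ and on $O(\Lambda^e)$ dimensions in $B$. It therefore belongs to $\mathcal R_i^{e+1}$. By (b) it is also annihilated by $P_i^{e+1}$, so it vanishes. Apply (1). ∎

Call $\tau$ *thin* if, for every pair $i\ne j$, contracting all other slots gives an element of $\mathcal R_i^1$. Thin tensors form a closed subspace, and their contractions are thin.

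Thinness is also preserved by an orthogonal projection $\Theta$ on one slot, even if $\Theta$ depends on $\tau$. For an uncontracted slot this is clear. For a slot contracted with $z$, write $\Theta z=\frac12\{z+(2\Theta-I)z\}$ and use invariance of the law of $z$ under reflections. By (a), each $P_i^e$ preserves thinness.

The commuting projections $P_i^e$ decompose $\mathbb T$ orthogonally by *profiles* $(e_1,\dots,e_d)\in\{1,2,\dots,\infty\}^d$. On the component with this profile, $P_i^e$ is zero for $e<e_i$ and the identity for $e\ge e_i$. Components of thin tensors are thin.

**Lemma A.2.** If $d\ge2$ and a nonzero thin tensor has profile $(e_i)$, then $\sum_i e_i\le2(d-1)$.

*Proof.* For $d=2$ the profile is $(1,1)$. Let $d\ge3$. Contract any slot $l$ and take a nonzero component of the result, with profile $(e'_i)_{i\ne l}$.

By induction $\sum e'_i\le2(d-2)$, so at least two of the $e'_i$ equal one. By Lemma A.1(2), $e_i>e'_i$ for at most one $i$. Hence some entry of the original profile equals one.

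Now repeat the argument with $l$ chosen so that $e_l=1$. Again $e_i>e'_i$ for at most one $i$, and Lemma A.1(3) bounds the difference by one. Thus $\sum e_i\le1+2(d-2)+1$. ∎

**Lemma A.3.** For a sequence of targets as in Theorem 4.1 and $d\ge2$, the tensors defined by $J_dU=I_d(\tau)$ are thin.

*Proof.* For independent copies $Z_1,\dots,Z_d$ of $Z$ and independent uniform signs $s_i$, polarization gives
$$\tau(Z_1,\dots,Z_d)=\frac{d^{d/2}}{d!}\,\mathbb E_s\Big[s_1\cdots s_d\,(J_dU)\Big(d^{-1/2}\sum_i s_iZ_i\Big)\Big].$$
Replace $J_dU$ by its approximation (3.1). We obtain a function $W$ within $O_d(\varepsilon)$ of the left side in $L^2$. Its gradient in $Z_1$ lies in $C_\varepsilon$ times the absolutely convex hull of the $v_w$. Put
$$Y=\mathbb E_{Z_1,Z_2}[WZ_1Z_2^\top]=\mathbb E_{Z_1,Z_2}[(\nabla_1W)Z_2^\top].$$
By Bessel's inequality, $Y$ is within $O_d(\varepsilon)$ of $\tau(\cdot,\cdot,Z_3,\dots,Z_d)$ in $L^2$. For every value of $Z_3,\dots,Z_d$, its trace norm is at most
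$$C_\varepsilon\sup_{\|O\|_{\rm op}\le1}\mathbb E\max_w|\langle v_w,OZ_2\rangle|\le C_\varepsilon\sqrt{2\Lambda}.$$
Its squared singular values beyond the first $\lfloor C\Lambda\rfloor$ therefore sum to at most $2C_\varepsilon^2/C$. Let $C\to\infty$ and then $\varepsilon\to0$. Symmetry covers the other pairs of slots. ∎

**The effect of one batch.** Enlarge $Z$ to include the noises of the first batch. Its observations reveal the projection of $Z$ onto a deterministic subspace. Let $\Pi$ be the projection onto the orthogonal complement. Let $U_{d,b}$ be the Hermite component of $U$ with total degree $d$ and degree $b$ in these unobserved directions.

**Lemma A.4.** If $1\le b\le d\le kb+1$ and $\varepsilon>0$, then $\|U_{d,b}\|_2\le\varepsilon$ whenever $m\ge C(k,d,\varepsilon,\sigma)\Lambda^k$.

*Proof.* Put $S=\sum_w\pi(w)v_wv_w^\top$. Let $\Pi_t$ be the unobserved projection after $t$ trials, so that $\Sigma_t(w,w')=\langle\Pi_tv_w,\Pi_tv_{w'}\rangle$.

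The acquisition function equals the decrease of $\sum_w\pi(w)\Sigma_t(w,w)$, a quantity that starts at most at one. Its maximum is at least its $\pi$-weighted sum, and hence at least
$$\frac{\sum_{w,w'}\pi(w)\pi(w')\Sigma_t(w,w')^2}{1+\sigma^2}=\frac{|\Pi_tS\Pi_t|^2}{1+\sigma^2}.$$
Since $|\Pi_tS\Pi_t|$ is nonincreasing, we obtain $|\Pi S\Pi|^2\le(1+\sigma^2)/m$.

Write $J_dU=I_d(\tau)$ and $\tau'=(\Pi^{\otimes b}\otimes(I-\Pi)^{\otimes(d-b)})\tau$. Then $\|U_{d,b}\|_2^2=d!\binom db|\tau'|^2$. By orthogonality of the chaoses and (2.2),
$$d\cdot d!\,\rho_i(\tau)=\mathbb E[\nabla J_dU\,(\nabla J_dU)^\top]\preceq\mathbb E[\nabla U\,\nabla U^\top]\preceq S .$$
Thus $\rho_i(\tau')\preceq\Pi S\Pi$ for $i\le b$, and its top $R$ eigenvalues sum to at most $\sqrt{R(1+\sigma^2)/m}$. Taking $R=1$ settles the case $d=1$.

If the claim failed for some $d\ge2$, there would be a sequence with $m/\Lambda^k\to\infty$ and $\tau'\ne0$ in $\mathbb T$. The eigenvalue bound gives $P_i^k\tau'=0$ for $i\le b$. By Lemma A.3, $\tau'$ is thin. Applying Lemma A.2 to a nonzero component yields
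$$(k+1)b+(d-b)\le2(d-1).$$
This says $d\ge kb+2$, a contradiction. ∎

**Induction on the number of batches.** For $r=0$ the output $\mathbb EU$ equals $J_{<1}U$.

For $r\ge1$, put $P=J_{<M_r}U$. Choose $\chi_r$ so that $U'=\varphi_{r-1}(X)$ satisfies $\|U'-P\|_2\le\varepsilon/3$. By (3.1), $\varphi_{r-1}$ is $L$-Lipschitz with $L=L(k,r,\varepsilon)$.

Let $J'$ project onto unobserved degree below $M_{r-1}$. Every component of $P-J'P$ has $b\ge M_{r-1}$ and $d\le kM_{r-1}+1\le kb+1$. By Lemma A.4, $\|P-J'P\|_2\le\varepsilon/3$ when $m/\Lambda^k$ is large enough. Hence $\|P-J'U'\|_2\le2\varepsilon/3$.

Given the first batch, $X$ is Gaussian with variances at most one. Under this posterior, $J'U'$ is exactly the part of $\varphi_{r-1}(X)$ of degree below $M_{r-1}$. Apply the induction hypothesis to $\varphi_{r-1}/L$ with accuracy $\varepsilon/(3L)$. This proves the first inequality of Theorem 4.1. The second follows from (2.3). ∎

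### A.2. Proof of Theorem 4.2

We construct $g$ for one design and use independent copies for the others. The function $f$ may have any admissible prior.

**Step 1: a tensor network.** Take a tree whose root $o$ has $k+1$ children, whose other internal vertices have $k$ children, and whose leaves have depth $r$. It has $M$ vertices.

Give each vertex $u$ an independent standard Gaussian tensor $A_u$, with one slot $\mathbb R^n$ for each incident edge. With $c$ ranging over the children of the vertex in question, define
$$z_u=n^{-1/2}A_u(\cdot,\otimes_cz_c)\quad(u\ne o),\qquad T=A_o(\otimes_cz_c).$$
Thus $T=T(A)$ is $n^{-(M-1)/2}$ times the contraction of the whole network.

The following hold with probability tending to one.

- Each $A_u$ has norm $O(\sqrt n)$ as a multilinear form, by the usual net argument.
- Each $|z_u|$ is $1+O(n^{-1/4})$. Indeed, it is a product of at most $M$ variables distributed as $n^{-1/2}|\mathcal N(0,I_n)|$.
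- Each $|\nabla_{A_u}T|$ is $1+O(n^{-1/4})$. After rerooting at $u$, this gradient is the tensor product of the vectors arriving at $u$.
- We have $|T|<n^{1/5}$.

Let $\varrho=1+n^{-1/8}$. For vectors $z'=(z'_u)_{u\ne o}$ of norm at most $\varrho$, put
$$e_u=\sqrt n\,z'_u-A_u(\cdot,\otimes_cz'_c),\qquad E(z')=\sum_{u\ne o}|e_u|.$$
On the above event we claim that, uniformly in $z'$,
$$E(z')\le n^{1/4}\quad\Longrightarrow\quad|A_o(\otimes_cz'_c)-T|\le(1+O(n^{-1/4}))E(z'). \tag{A.1}$$

Induction from the leaves gives $|z'_u-z_u|=O(n^{-1/4})$. Set $D_o=0$ and $D_u=e_u\otimes\bigotimes_c(z'_c/|z'_c|^2)$. The network $A+D$ produces exactly the vectors $z'_u$, and $|D_u|=(1+O(n^{-1/4}))|e_u|$.

Now expand $T(A+D)-T(A)$ multilinearly. The linear terms are bounded as in (A.1) by the gradient estimate. A contraction along a tree is bounded by the product of the multilinear norms. Hence a term with $j\ge2$ factors from $D$ is $O(n^{-(j-1)/2}E(z')^j)=O(n^{-1/4}E(z'))$. This proves (A.1).

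**Step 2: realization as a robust quantile.** Let $\mathcal S$ be a $1/n$-net of the ball of radius $\varrho$ in $\mathbb R^n$, with $\log|\mathcal S|=O(n\log n)$. The environments are a point $w_0$ and all tuples
$$w=(z',a,s,l),\qquad z',a\in\mathcal S^{M-1},\quad s\in\{0,1\},\quad 1\le l\le n^n .$$

Let $R=2M\sqrt n$ and $\lambda=\sqrt{2n\log n}$, and put
$$\kappa_w=R+\sqrt n\sum_{u\ne o}\langle a_u,z'_u\rangle-(1-s)n^{1/5}.$$
For large $n$ we have $0<\kappa_w<2R$. With further independent standard normal variables $\eta_0,\eta_1,\dots$, define $g(w_0)=\eta_0$ and
$$g(w)=\beta\Big[sA_o(\otimes_cz'_c)+\sum_{u\ne o}A_u(a_u,\otimes_cz'_c)+\frac{\kappa_w}\lambda\eta_l\Big],$$
where $\beta=(M\varrho^{2k+2}+4R^2/\lambda^2)^{-1/2}$. This GP is centered, its variances lie in $(0,1]$, and $\beta\to M^{-1/2}$.

Call the environments that share $z'$ a *cluster*. Since $\min_{1\le l\le n^n}\eta_l=-\lambda+o_{\mathbb P}(1)$, the minimum of $g$ on cluster $z'$ is
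$$\beta\Big[\min\{A_o(\otimes_cz'_c),n^{1/5}\}-\sum_{u\ne o}\max_{a_u\in\mathcal S}\langle a_u,e_u\rangle-R\Big]+o_{\mathbb P}(1),$$
uniformly in $z'$. The sum lies between $(\varrho-1/n)E(z')$ and $\varrho E(z')$.

On the event of Step 1 and for large $n$, the bracket is at most $T-R$. This follows from (A.1) if $E(z')\le n^{1/4}$, and from the cap $n^{1/5}$ otherwise. For net points nearest to the $z_u$ we have $E(z')=O(n^{-1/2})$, so the bracket is $T-R-o(1)$. Therefore
$$Q^*:=\max_{\text{clusters}}\ \min_{w\in\text{cluster}}g(w)=\beta(T-R)+o_{\mathbb P}(1). \tag{A.2}$$

Let $B$ be the number of clusters. Give distinct points of one cluster distance $1$, and all other distinct pairs distance $2B/(1-\alpha)$. Let $p^*$ put mass $\alpha$ on $w_0$ and spread the rest uniformly. Let $\mathcal A$ be the $1$-Wasserstein ball of radius $1$ around $p^*$.

Consider a threshold $t<g(w_0)$. If every cluster contains a point with $g\le t$, all mass outside $w_0$ can be moved to such points at cost at most one. Then $G\le\alpha$. If instead $g>t$ on an entire cluster, then
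$$G\ge\alpha+\frac{1-\alpha}B-\frac{1-\alpha}{2B}>\alpha .$$
Hence $Q=Q^*$ whenever $Q^*<g(w_0)$. This has probability tending to one, because $\beta R\to\infty$.

Since $\log|\Omega|=O(n\log n)$, we may take $n$ of order $\log N/\log\log N$. Then $m=o(n^{k+1})$. Put $c_N=-\beta R$.

**Step 3: each batch uncovers only one level.** Give leaves height $0$, so that the root has height $r$. We give the learner extra information. It receives $f$, all $\eta_l$ and all noises at the start. A trial involves one linear functional of each $A_u$, and we reveal these functionals separately. After batch $j$ we also reveal every tensor of height below $j$.

Let $\mathcal F_j$ be the resulting information, including internal randomness. Let $\Theta_u^j$ project onto the span of the functionals applied to $A_u$ in the first $j$ batches. It has rank at most $rm$, and for $j\ge1$ it is $\mathcal F_{j-1}$-measurable. By successive Gaussian conditioning, given $\mathcal F_j$, the tensors $(I-\Theta_u^j)A_u$ of height at least $j$ are independent standard Gaussians on their respective subspaces.

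Put $\phi_u=\bigotimes_c z_c/|z_c|$. Let $y_u$ be the contraction of $A_u$ with $\phi_u$. It is standard Gaussian in dimension $n_u$, where $n_o=1$ and $n_u=n$ otherwise. We have $y_u/|y_u|=z_u/|z_u|$ for $u\ne o$, and $T=y_o+o_{\mathbb P}(1)$. Define
$$\theta_u^j=n_u^{-1}\operatorname{tr}\big[\Theta_u^j(I_{n_u}\otimes\phi_u\phi_u^\top)\big].$$

For $u$ of height at least $j$, let $\tilde y_u^j$ be the contraction of $(I-\Theta_u^j)A_u+\Theta_u^jA'_u$ with $\phi_u$, where $A'_u$ is a fresh copy of $A_u$. For vertices of a common height, these vectors are independent standard Gaussians, independent of $\mathcal F_j$. This follows by conditioning on $\mathcal F_j$ and on all lower tensors. Moreover,
$$\mathbb E|y_u-\tilde y_u^j|^2\le4n_u\,\mathbb E\theta_u^j. \tag{A.3}$$

To prove (A.3), condition on everything except $A_u$ and $A'_u$. This fixes $\phi_u$. Orthonormalizing the queries expresses $\Theta_u^jA_u$ as a sum of predictable orthonormal tensors with conditionally standard normal coefficients. Its contraction with $\phi_u$ is a martingale sum with second moment $n_u\mathbb E\theta_u^j$. The same identity holds for $\Theta_u^jA'_u$, and (A.3) follows.

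We now show by induction on $j$ that $\mathbb E\theta_u^j\to0$ for all $u$ of height at least $j$. The case $j=0$ is trivial.

Let $u$ have height at least $j+1$, and put $\tilde\phi_u=\bigotimes_c\tilde y_c^j/|\tilde y_c^j|$. By (A.3) and the induction hypothesis, $\mathbb E|\phi_u-\tilde\phi_u|\to0$. The tensor $\tilde\phi_u$ is a product of independent uniform unit vectors, and it is independent of $\Theta_u^{j+1}$. Since $A_u$ has $k+1$ slots,
$$\mathbb E\theta_u^{j+1}\le\frac{rm}{n^{k+1}}+2\,\mathbb E|\phi_u-\tilde\phi_u|\to0 .$$

Finally, (A.3) at the root gives $y_o=\tilde y_o^r+o_{\mathbb P}(1)$. The argument applies simultaneously to the $K$ independent trees. Take $\zeta_x$ to be $\tilde y_o^r$ for the tree of design $x$, and apply (A.2). ∎

### A.3. Proof of Theorem 4.3

**Lower bounds.** Theorem 4.2 applies because $a<k+1$. For $L>0$, the quantity $\mathbb E\min\{(M^{-1/2}\zeta-c)^2,L\}$ is smallest at $c=0$. Hence $\liminf V_N\ge\mathbb E\min\{\zeta^2/M,L\}$. Let $L\to\infty$.

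For one design, take $h=c_N+\xi/2$. Either answer is then wrong with limiting probability $\bar\Phi(\xi\sqrt M/2)$, independently of the data.

For $K$ designs, take $h=c_N+\xi$. Any returned design violates the relaxed constraint with limiting probability $1/2$. The answer "no solution" is wrong with limiting probability $1-\Phi(\xi\sqrt M)^K$.

**Upper bounds.** Theorem 4.1 gives $\limsup V_N\le1/M$. For the error probabilities we need sharp tails for the residual.

**Lemma A.5.** Consider a sequence of targets $U$ as in Theorem 4.1, with $\mathbb EU=0$ and $m/\Lambda^k\to\infty$. For every $\varepsilon>0$ there are $(r,m)$-procedures whose outputs satisfy
$$(\hat U,U)\to(\hat U_\infty,\ \hat U_\infty+\Delta+\Delta')\quad\text{in law}.$$
Here $\|\Delta'\|_2\le\varepsilon$, and $\mathbb P(\pm\Delta\ge t\mid\hat U_\infty)\le\bar\Phi(t\sqrt M)$ for each sign and all $t>0$.

*Proof.* Work in the Hilbert space formed from $L^2$-bounded sequences of functions of $Z$. Let $\mathcal L$ be the closure of the sequences $\varphi(X)$ with bounded Lipschitz constants. By (3.1), $\mathcal L_d:=J_d\mathcal L\subset\mathcal L$. We need two further closure properties.

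First, if $V\in\mathcal L_d$ and $V'\in\mathcal L_e$, then $VV'\in\mathcal L$. Indeed, the product of their truncations to $[-B,B]$ belongs to $\mathcal L$, and it converges to $VV'$ as $B\to\infty$ by hypercontractivity.

Second, suppose $I_d(\tau)\in\mathcal L$, and let $b$ be a bounded sequence of symmetric tensors of order $j<d$. Then $I_{d-j}(\tau\otimes_jb)\in\mathcal L$, where $\otimes_j$ contracts $j$ slots. To see this, use the operator
$$V\longmapsto\mathbb E_{Z'}\big[V((Z+Z')/\sqrt2)\,I_j(b)(Z')\big].$$
It is bounded for both the $L^2$ norm and the Lipschitz constant. It maps $I_d(\tau)$ to a fixed nonzero multiple of $I_{d-j}(\tau\otimes_jb)$.

Call an element of $\mathcal L_d$, $d\ge1$, *primitive* if it is orthogonal to all $J_d(VV')$ with $V\in\mathcal L_j$, $V'\in\mathcal L_{d-j}$ and $0<j<d$. The difference $VV'-J_d(VV')$ is a sum of elements of lower spaces $\mathcal L_e$. By induction and hypercontractivity, each element of $\mathcal L_d$ is a limit of polynomials in primitives that have degree at most $d$ in $Z$.

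By (2.3), $U$ is therefore within $\varepsilon$ of a polynomial in finitely many orthonormal primitives $Y=(Y_1,\dots,Y_s)$. Let $d_i$ be the degree of $Y_i$.

If $I_d(\tau)$ is primitive, then $\|\tau_B\|_{\rm op}\to0$ for every nonempty proper set $B$ of slots. Otherwise, its top left and right singular vectors would be bounded contractions of $\tau$. By the second closure property they would define elements of $\mathcal L$, and the product of these would have nonzero inner product with $I_d(\tau)$.

By the product formula for chaoses, $\langle\nabla I_d(\tau),\nabla I_e(\tau')\rangle$ for $d\le e$ is a fixed linear combination of the chaoses with kernels $\tau\otimes_j\tau'$, $1\le j\le d$, symmetrized. For primitives, every term with $j<e$ vanishes by the operator norm bound. Only the constant term can remain. Thus
$$\langle\nabla Y_i,\nabla Y_j\rangle\to d_i\mathbf 1[i=j]\quad\text{in }L^2. \tag{A.4}$$

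For $\omega\in C_c^\infty(\mathbb R^s)$ and $V\in\{1,U\}$, Gaussian integration by parts and (A.4) give
$$d_i\,\mathbb E\big[V\{Y_i\omega(Y)-\partial_i\omega(Y)\}\big]=\mathbb E\big[\omega(Y)\langle\nabla V,\nabla Y_i\rangle\big]+o(1). \tag{A.5}$$
Let $(U_\infty,Y_\infty)$ have the limiting law of $(U,Y)$. With $V=1$, (A.5) is Stein's characterization, so $Y_\infty$ is standard Gaussian. Put $\Psi(Y_\infty)=\mathbb E[U_\infty\mid Y_\infty]$. The polynomial approximation gives $\|U_\infty-\Psi(Y_\infty)\|_2\le\varepsilon$.

Now take $V=U$ and $\omega\ge0$. For a unit vector $c$, multiply (A.5) by $c_i/\sqrt{d_i}$ and sum over $i$. Since $|\nabla U|\le1$, (A.4) bounds the limit of the right side by $\mathbb E\omega(Y_\infty)$. Hence $\sum_i c_i\sqrt{d_i}\,\partial_i\Psi\le1$ in the sense of distributions. Consequently, $\Psi$ has a Lipschitz version satisfying
$$\sum_i d_i(\partial_i\Psi)^2\le1\quad\text{almost everywhere}.$$

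Split $Y=(Y',Y'')$ according to whether $d_i<M$ or $d_i\ge M$. In the Euclidean norm, $\Psi(y',\cdot)$ is $M^{-1/2}$-Lipschitz. Let $\psi(y')$ be its lower median under the standard Gaussian law. This is a Lipschitz function of $y'$. By Gaussian isoperimetry, $\Delta=\Psi(Y_\infty)-\psi(Y'_\infty)$ has the required tails conditionally on $Y'_\infty$.

It remains to learn $Y'$. Each of its coordinates is arbitrarily close to a target $V$ with bounded Lipschitz constant, and hence also to $J_{<M}V$. Theorem 4.1 estimates the latter to any fixed accuracy with $O(\Lambda^k)$ trials per batch. Since $m/\Lambda^k\to\infty$, the optimal mean squared error for $Y'$ tends to zero. Choose estimates $\hat Y'$ with vanishing error, and return $\hat U=\psi(\hat Y')$. ∎

Suppose that one of the remaining upper bounds fails by a fixed margin along a sequence of instances. We apply Lemma A.5 to that sequence, after subtracting prior means.

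For $K$ designs, estimate all $F(x)$ and $Q(x)$ in parallel. Return a maximizer of $\hat F$ over $\{x:\hat Q(x)>h-\xi/2\}$, or "no solution" if this set is empty. The answer is $\xi$-accurate when all $2K$ estimation errors are below $\xi/2$. As $\varepsilon\to0$, the resulting bound on the limiting failure probability tends to $4K\bar\Phi(\xi\sqrt M/2)$.

For one design, let $h_\infty=\lim(h-\mathbb EQ)$. If it is infinite, a constant answer has vanishing error, because $\operatorname{Var}Q\le1$. Otherwise choose a cutoff within $\varepsilon$ of $h_\infty-\xi/2$ that is not an atom of $\hat U_\infty$. Return the design exactly when $\hat U$ exceeds the cutoff.

Given $\hat U_\infty$, an error requires a deviation of at least $\xi/2-\varepsilon$ in one specified direction. The limiting error is therefore at most
$$\bar\Phi\big((\xi/2-\varepsilon-\sqrt\varepsilon)\sqrt M\big)+\varepsilon .$$
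In both cases, letting $\varepsilon\to0$ gives a contradiction. This proves (4.1) and (4.2). ∎
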